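# ALGORITHMS FOR POSITIVE DEFINITE LEAST SQUARE ESTIMATION WITH RELATIVE ERROR AND POLYLOGARITHMIC DEPENDENCE ON CONDITIONING

Claude

*Autonomous unpublished manuscript*

## Abstract

We fit a symmetric $n\times n$ matrix, with a prescribed lower bound on its eigenvalues, to data whose input vectors span $R^n$. Let $\kappa$ be the condition number of the inputs. We show that a feasible matrix whose sum of squares is within a factor $1+\eta$ of the minimum can be found with $O(\sqrt{(1+\log\kappa)/\eta})$ spectral decompositions, for every $n$ and all outputs. A rescaled form of Hu's cutting plane algorithm reaches the same accuracy with $O(n/\eta)$ cuts, independently of $\kappa$.

The method is then extended to the least norm solution of any inequality $U^TNV+V^TN^TU\succeq 2E$ in one unstructured matrix $N$, given a strictly feasible point. The number of decompositions is at most $\eta^{-1/2}$ times a polylogarithm of a condition number of that point. For dissipative and for contractive fitting matrices, the condition number of the inputs suffices. All counts assume exact arithmetic.

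**Key Words.** Least square estimation, semidefinite Procrustes problem, linear matrix inequality, relative error, condition number.

## 1. Introduction and Preliminaries

Our starting problem is this. Vectors $a^t,b^t\in R^n$ for $t=1,\dots,L$ and a number $\varepsilon\ge0$ are given. Let $A$ and $B$ be the matrices with columns $a^t$ and $b^t$. We wish to minimize
$$H(X)=\sum_{t=1}^L\|Xa^t-b^t\|^2=\|XA-B\|^2$$
over the real matrices $X$ that satisfy

(a) $X^T=X$;

(b) every eigenvalue of $X$ is at least $\varepsilon$.

We assume that $A$ has rank $n$, with singular values $\sigma_1\le\dots\le\sigma_n$, and put $\kappa=\sigma_n/\sigma_1$.

Hu [11] met this problem in a macro-economic model and solved it by a sequence of quadratic programs, adding one eigenvector cut at a time. Her convergence proof uses compactness and gives no count of the cuts. The problem is now called the positive semidefinite Procrustes problem (see also Allwright [1]). If $\kappa=1$, one spectral decomposition solves it (Higham [10]).

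For general data the established methods are of two kinds. Interior point methods solve linear systems in about $n^2$ unknowns, at $O(n^6)$ operations per iteration with standard linear algebra [6]. The fast gradient method of Gillis and Sharma [5] uses one spectral decomposition per iteration, but its guaranteed number of iterations grows linearly with $\kappa$. The situation is similar when symmetry is not required [2, 7].

For any fixed relative accuracy, we replace this factor $\kappa$ by $\sqrt{1+\log\kappa}$. We also obtain polylogarithmic bounds for a much larger class of problems without symmetry. Our bounds are polynomial in the reciprocal of the accuracy.

In what follows, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The spectral norm is $\|\cdot\|_2$, and $\circ$ is the entrywise product. We write $R\preceq R'$ if $R'-R$ is positive semidefinite. For symmetric $R$, the matrix $R_+$ is obtained by replacing the negative eigenvalues by zero. Arithmetic and spectral decompositions are taken to be exact, and $0<\eta\le1$.

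Three known facts will be used.

**Lemma 1.** For symmetric $R$, the matrix $R_+$ is the positive semidefinite matrix nearest to $R$ [10]. Moreover $R\preceq R_+$, and hence $\langle R,Z\rangle\le\|R_+\|\,\|Z\|$ for all $Z\succeq0$. □

**Lemma 2.** If $0\preceq R\preceq R'$, then $R^{1/2}\preceq (R')^{1/2}$ (see [3], Chapter V), and $\|R\|^2\le\langle R,R'\rangle\le\|R'\|^2$. □

**Lemma 3** (pinching inequality [8]). Divide the indices into $m$ groups, and let $\Pi(R)$ be the corresponding block-diagonal part of $R$. If $R\succeq0$, then $R\preceq m\,\Pi(R)$. □

Let $G=AA^T$. Let $X^0$ minimize $H$ under (a) alone; it is the solution of $GX+XG=AB^T+BA^T$. For symmetric $X$,
$$h(X):=H(X)-H(X^0)=\|(X-X^0)A\|^2 .$$
Let $X^*$ be the minimizer under (a) and (b), and let $h^*=h(X^*)$.

**Definition** ($\eta$-optimal solution). A matrix $X$ is $\eta$-optimal if it satisfies (a) and (b) exactly and $h(X)\le(1+\eta)h^*$.

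We next rescale the problem. Write $G=O\,\mathrm{diag}(\sigma_i^2)\,O^T$ with $O$ orthogonal, and put
$$S=\mathrm{diag}(\sigma_i^{1/2})\,O^T,\qquad Y=S(X-X^0)S^T,\qquad E=S(\varepsilon I-X^0)S^T .$$
Let $C$ be the matrix with entries $c_{ij}=2\sigma_i\sigma_j/(\sigma_i^2+\sigma_j^2)\in(0,1]$. If $\Delta=O^T(X-X^0)O$, then
$$h(X)=\sum_{i,j}\tfrac12(\sigma_i^2+\sigma_j^2)\Delta_{ij}^2,\qquad Y_{ij}^2=\sigma_i\sigma_j\Delta_{ij}^2 .$$
The estimation problem is therefore equivalent to

**(P):** minimize $q(Y)=\sum_{i,j}Y_{ij}^2/c_{ij}$

subject to $Y^T=Y$ and $Y\succeq E$.

From now on, indices $i$ and $j$ belong to the same group when $\lfloor\log_2(\sigma_i/\sigma_1)\rfloor=\lfloor\log_2(\sigma_j/\sigma_1)\rfloor$. The number $m$ of nonempty groups satisfies
$$m\le\min\{n,\ 1+\log_2\kappa\},$$
and $c_{ij}\ge4/5$ within a group.

**Remark 1.**

(1) An $\eta$-optimal $X$ satisfies $H(X)\le(1+\eta)H(X^*)$, because $H(X^0)\ge0$. Since $X^*$ is the projection of $X^0$ on a convex set, we also have
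$$\|(X-X^*)A\|^2\le h(X)-h^*\le\eta\,\|(X^0-X')A\|^2$$
for every feasible $X'$. Take for $X'$ the true parameter matrix of a model. The squared computational error is then at most $\eta$ times the squared estimation error of $X^0$, however small the noise.

(2) Hu also imposes $|x_{ij}|\le K$ for a large $K$. An $\eta$-optimal $X$ has $\|X-X^0\|\le\sqrt{2h^*}/\sigma_1$, so it obeys that bound once $K\ge\max|x^0_{ij}|+\sqrt{2h^*}/\sigma_1$. We do not treat a binding $K$. For the reduction of rank-deficient data to full rank, see [5].

Section 2 gives the algorithm for (P) and its rate. Section 3 evaluates the bound and counts the cuts in a rescaled form of Hu's algorithm. Section 4 treats a general matrix inequality with one unstructured unknown, for which we use a family of scalings at the same time.

## 2. An Algorithm and its Convergence

The Hessian of $q$ still has a condition number of order $\kappa$. Nevertheless, a violation of the constraint can be repaired at a price that depends only on $m$. The algorithm runs an accelerated method on the dual of (P) and makes one repair at the end. Put
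$$\theta_k=\frac2{k+1},\qquad \beta_k=\frac{k(k+1)}4 .$$

**Algorithm 1**

*Step 1.* Compute $X^0$, $S$, $E$ and $C$. Let $Y^0=Z^0=R^0=0$ and $k:=0$.

*Step 2.* Let $k:=k+1$ and
$$\begin{aligned}
W^k&=(1-\theta_k)Z^{k-1}+\theta_k\beta_{k-1}R^{k-1},\\
Y^k&=(1-\theta_k)Y^{k-1}+\theta_k\,C\circ W^k,\\
R^k&=(E-Y^k)_+,\\
Z^k&=(1-\theta_k)Z^{k-1}+\theta_k\beta_kR^k .
\end{aligned}$$

*Step 3.* If $k(k+1)<5m/\eta$, go to Step 2.

*Step 4.* Let $D=\big(m\,\Pi((R^k)^2)\big)^{1/2}$. Return $X=X^0+S^{-1}(Y^k+D)S^{-T}$; stop.

**Comments.**

(1) Forming $G$ and $BA^T$ takes $O(n^2L)$ operations. After that, Step 1, Step 4 and each pass through Step 2 take one spectral decomposition and $O(n^3)$ operations.

(2) Step 2 is the accelerated scheme of Nesterov [12], in a form due to Tseng [16]. Lemma 5 is the usual estimate for that scheme, proved here in the form we need.

(3) The idea of obtaining relative accuracy by adapting a Euclidean metric to the problem is also Nesterov's [13]. Gillis and Sharma [5] group singular values of similar size in order to construct a starting point.

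**Lemma 4.** Let $R\succeq0$ and $D=(m\,\Pi(R^2))^{1/2}$. Then $D\succeq R$ and $q(D)\le\frac54m\|R\|^2$.

**Proof.** By Lemma 3, $R^2\preceq D^2$. By Lemma 2, $R\preceq D$. Since $D$ is block-diagonal,
$$q(D)\le\tfrac54\,\mathrm{tr}\,D^2=\tfrac54m\,\mathrm{tr}\,R^2 .\qquad\square$$

The next lemma is stated so that it also serves in Section 4. Let $\mathcal Z$ be a product of finitely many spaces of symmetric matrices, in which $\succeq$ and $(\cdot)_+$ are taken componentwise. Let $\Lambda$ be a linear map from a Euclidean space to $\mathcal Z$ with operator norm at most 1, and let $F\in\mathcal Z$. Starting from $N^0=0$ and $Z^0=R^0=0$, define $W^k$ and $Z^k$ as in Step 2, with its two middle lines replaced by

(c) $\quad N^k=(1-\theta_k)N^{k-1}+\theta_k\Lambda^*W^k,\qquad R^k=(F-\Lambda N^k)_+ .$

We call this the *basic iteration* for $(\Lambda,F)$. Put $g(Z)=\langle F,Z\rangle-\frac12\|\Lambda^*Z\|^2$.

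**Lemma 5.** For every $k\ge1$ and every $N$ with $\Lambda N\succeq F$,
$$\|N^k\|^2+\beta_k\|R^k\|^2\le2g(Z^k)\le\|N\|^2 .$$

**Proof.** Since $Z^k\succeq0$,
$$g(Z^k)\le\langle N,\Lambda^*Z^k\rangle-\tfrac12\|\Lambda^*Z^k\|^2\le\tfrac12\|N\|^2 .$$
This is the second inequality.

For the first, consider the affine functions
$$\ell_k(Z)=\tfrac12\|\Lambda^*W^k\|^2+\langle F-\Lambda\Lambda^*W^k,Z\rangle=g(Z)+\tfrac12\|\Lambda^*(Z-W^k)\|^2 .$$
They satisfy

(d) $\quad g(Z)\le\ell_k(Z)\le g(Z)+\frac12\|Z-W^k\|^2 .$

Let $\psi_k(Z)=\sum_{i=1}^k\frac i2\ell_i(Z)-\frac12\|Z\|^2$. We have $\beta_k-\beta_{k-1}=k/2=\theta_k\beta_k$, and so $\beta_kN^k=\sum_{i\le k}\frac i2\Lambda^*W^i$. Hence
$$\psi_k(Z)=\psi_k(0)+\beta_k\langle F-\Lambda N^k,Z\rangle-\tfrac12\|Z\|^2,$$
and $\psi_k(0)\ge\frac12\beta_k\|N^k\|^2$ by convexity. By Lemma 1, the maximizer of $\psi_k$ over $Z\succeq0$ is $\Gamma^k=\beta_kR^k$. Therefore
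$$\psi_k(\Gamma^k)\ge\tfrac12\beta_k\big(\|N^k\|^2+\beta_k\|R^k\|^2\big).$$

It remains to show that $\psi_k(\Gamma^k)\le\beta_kg(Z^k)$. Both sides vanish for $k=0$. Assume the inequality for $k-1$. By the strong concavity of $\psi_{k-1}$ and by (d),
$$\begin{aligned}
\psi_k(\Gamma^k)&\le\psi_{k-1}(\Gamma^{k-1})-\tfrac12\|\Gamma^k-\Gamma^{k-1}\|^2+\tfrac k2\ell_k(\Gamma^k)\\
&\le\beta_{k-1}\ell_k(Z^{k-1})+\tfrac k2\ell_k(\Gamma^k)-\tfrac12\|\Gamma^k-\Gamma^{k-1}\|^2\\
&=\beta_k\ell_k(Z^k)-\tfrac12\theta_k^{-2}\|Z^k-W^k\|^2 .
\end{aligned}$$
Since $\theta_k^{-2}\ge\beta_k$, (d) shows that the last expression is at most $\beta_kg(Z^k)$. □

**Theorem 1.** Suppose that $A$ has rank $n$. If Step 4 is applied after any $k\ge1$ iterations, the resulting $X$ satisfies (a), (b) and
$$h(X)\le\Big(1+\frac{5m}{k(k+1)}\Big)h^* .$$
Thus Algorithm 1 finds an $\eta$-optimal solution with at most $\lceil\sqrt{5m/\eta}\,\rceil+2$ spectral decompositions, where $m\le\min\{n,1+\log_2\kappa\}$.

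**Proof.** On symmetric matrices let $(\Lambda N)_{ij}=c_{ij}^{1/2}N_{ij}$, and let $F=E$. Then $\Lambda$ has norm at most 1, $q(\Lambda N)=\|N\|^2$, and $\Lambda\Lambda^*W=C\circ W$. Step 2 is therefore the basic iteration with $Y^k=\Lambda N^k$. Lemma 5 gives
$$q(Y^k)+\beta_k\|R^k\|^2\le2g(Z^k)\le h^* .$$
By Lemmas 4 and 1, $Y^k+D\succeq Y^k+R^k\succeq E$, so $X$ is feasible. Since $q^{1/2}$ is a norm, Lemma 4 and the Cauchy–Schwarz inequality give
$$\begin{aligned}
q(Y^k+D)&\le\Big(q(Y^k)^{1/2}+\sqrt{5m/4}\,\|R^k\|\Big)^2\\
&\le\Big(1+\frac{5m}{4\beta_k}\Big)\big(q(Y^k)+\beta_k\|R^k\|^2\big).\qquad\square
\end{aligned}$$

**Remark 2.**

(1) The proof gives the same inequality with the computable lower bound $2g(Z^k)$ in place of $h^*$. The algorithm thus certifies its own accuracy.

(2) The factor $m$ in Lemma 4 has the right order. Let $\sigma_i=2^i$, so that $m=n$ and $\sum_{i,j}c_{ij}\le5n$. Let $R$ be the matrix of ones. Every $D\succeq R$ satisfies $n^4\le\langle D,R\rangle^2\le5n\,q(D)$, that is, $q(D)\ge\frac15m\|R\|^2$.

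(3) Nothing was assumed about the symmetric matrix $E$. The theorem therefore covers a weighted objective $\|\Omega(XA-B)\|^2$ with $\Omega$ nonsingular. Replace $X$, $A$, $B$ and $\varepsilon I$ by $\Omega X\Omega^T$, $\Omega^{-T}A$, $\Omega B$ and $\varepsilon\Omega\Omega^T$. Then $\kappa$ is the condition number of $\Omega^{-T}A$.

## 3. Computational Bounds

Table 1 lists numbers of iterations that suffice by Theorem 1. They are values of the bound, not experimental results, and they hold for all $n$, $L$, $B$ and $\varepsilon$.

**Table 1**

| $\kappa$ | bound on $m$ | $\eta=0.1$ | $\eta=0.01$ |
|---|---|---|---|
| $10^2$ | 7 | 19 | 59 |
| $10^4$ | 14 | 26 | 84 |
| $10^8$ | 27 | 37 | 116 |
| $10^{12}$ | 40 | 45 | 141 |

We now count the cuts when Hu's method is applied to (P). In the original variables, each cut below has the form $z^TXz\ge\varepsilon z^Tz$, and the objective is unchanged. The eigenvector is chosen after the scaling by $S$. Hu attains exact feasibility by deepening the cuts, whereas we add a multiple of $G^{-1/2}$ at the end.

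**Algorithm 2**

*Step 1.* Let $k:=0$, with no cuts.

*Step 2.* Let $Y^k$ minimize $q$ over the symmetric matrices that satisfy the current cuts. Let $w_k=\max\{0,\lambda_{\max}(E-Y^k)\}$. If $\sqrt n\,w_k\le\frac\eta3\,q(Y^k)^{1/2}$, go to Step 4.

*Step 3.* Let $u$ be a unit eigenvector of $E-Y^k$ for $w_k$. Add the cut $u^TYu\ge u^TEu$. Let $k:=k+1$ and go to Step 2.

*Step 4.* Return $X=X^0+S^{-1}(Y^k+w_kI)S^{-T}$; stop.

Rates of order $1/k$ are known for cutting planes with a strongly convex objective, with constants that involve the modulus of convexity and a dual solution (Oustry and Cerulli [14]). We use the customary recursion for such rates. The scaling removes both constants.

**Theorem 2.** If $A$ has rank $n$, Algorithm 2 returns an $\eta$-optimal solution after fewer than $2\lceil8n/\eta\rceil$ cuts.

**Proof.** The matrix $Y^k+w_kI$ is feasible for (P). Also $q(I)=n$ and $q(Y^k)\le h^*$. At termination, therefore,
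$$h(X)\le(1+\eta/3)^2h^*\le(1+\eta)h^* .$$

If $h^*=0$, then $E\preceq0$ and the algorithm stops at once. Otherwise, multiply $E$ by a positive constant so that $h^*=1$, and put $d_k=1-q(Y^k)$. Feasibility of $Y^k+w_kI$ gives $1\le q(Y^k)^{1/2}+\sqrt n\,w_k$, and hence $d_k\le2\sqrt n\,w_k$.

The matrix $Y^{k+1}$ satisfies the cuts that define $Y^k$, and $u^T(Y^{k+1}-Y^k)u\ge w_k$. Since $q(Y)\ge\|Y\|^2$,
$$q(Y^{k+1})\ge q(Y^k)+q(Y^{k+1}-Y^k)\ge q(Y^k)+w_k^2 .$$
Thus $d_{k+1}\le d_k-w_k^2\le d_k-d_k^2/(4n)$. With $d_0=1$, this yields $d_k\le4n/(4n+k)$.

Let $l=\lceil8n/\eta\rceil$, and suppose that $2l$ cuts are added. Then $\sum_{k=l}^{2l-1}w_k^2\le d_l\le4n/l$. Some $k$ in this range has $\sqrt n\,w_k\le2n/l\le\eta/4$. It also has $q(Y^k)\ge2/3$. Since $\frac14<\frac13\sqrt{2/3}$, the algorithm stops at this $k$, a contradiction. □

**Remark 3.** The factor $n$ is necessary if the relaxation is to certify the answer. Let $G=E=I$, so that $h^*=n$. Any $k$ cuts of the above form are satisfied by the orthogonal projector on the span of their vectors. The relaxation then has value at most $k$, and a certificate requires $k\ge n/(1+\eta)$.

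## 4. A Generalization

We now let the unknown be an arbitrary rectangular matrix. Let $U$ and $V$ be nonzero matrices of sizes $p\times d$ and $r\times d$. Let $E$ be any symmetric matrix of order $d$. For $N\in R^{p\times r}$ put
$$\mathcal T(N)=\tfrac12(U^TNV+V^TN^TU).$$
The adjoint, on symmetric matrices, is $\mathcal T^*(Z)=UZV^T$. Consider

**(GP):** minimize $\|N\|^2$

subject to $\mathcal T(N)\succeq E$.

The constraint is the inequality of the projection lemma in control theory (Gahinet and Apkarian [4]). That lemma characterizes strict solvability, but does not find a solution of least norm.

We assume that (GP) is strictly feasible. Let $\mathrm{dist}(N)$ be the distance from $N$ to the feasible set, and let $v=\mathrm{dist}(0)$. A feasible $N$ is called $\eta$-optimal if $\|N\|^2\le(1+\eta)v^2$.

**Definition** ($\chi$-regular program). For $\chi\ge1$, we call (GP) $\chi$-regular if we are given positive numbers $\tau,\nu$ and a procedure such that:

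(e) if $N$ is feasible, $\|N\|\le3v$ and $(\mathcal T(N)-E)z=0$, then
$$\tau\|Uz\|\le\|Vz\|\le\chi\tau\|Uz\|,\qquad\|Uz\|\,\|Vz\|\ge\nu\|z\|^2 ;$$

(f) for any $N$ with $\|N\|\le2v$, the procedure uses one spectral decomposition and finds a feasible point within distance $\chi\,\mathrm{dist}(N)$ of $N$.

Only $\log\chi$ will enter the bound, so crude estimates are enough. Corollary 1 shows that any strictly feasible point supplies them.

Let $J=1+\lfloor\log_2\chi\rfloor$, $P=U^TU$ and $Q=V^TV$. For $j=1,\dots,J$ put
$$s_j=2^{j-1/2}\tau,\qquad M_j=s_jP+s_j^{-1}Q+\nu I,\qquad S_j=(2/J)^{1/4}M_j^{-1/2}.$$
We write the one constraint $J$ times, once in each scaling:
$$\Lambda N=\big(S_j\mathcal T(N)S_j\big)_{j=1}^J,\qquad F=\big(S_jES_j\big)_{j=1}^J .$$
Then $N$ is feasible if and only if $\Lambda N\succeq F$.

**Algorithm 3**

*Step 1.* Let $N_0=0$ and $i:=0$.

*Step 2.* Run the basic iteration for $(\Lambda,\,F-\Lambda N_i)$. Use $k=\lceil16\sqrt{J/\eta}\,\rceil$ iterations if $i=0$, and $k=\lceil11\sqrt J\,\rceil$ otherwise. Let $N_{i+1}=N_i+N^k$, where $N^k$ is the last iterate in (c).

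*Step 3.* Let $i:=i+1$. If $i\le J$, go to Step 2.

*Step 4.* Apply the procedure in (f) to $N_{J+1}$ and return the result; stop.

The analysis rests on the following lemma. It splits a dual matrix into positive semidefinite pieces, each suited to one scaling, without increasing the total squared norm. Each split is made by the sign of a difference of two positive semidefinite matrices, as in Helstrom's test [9].

**Lemma 6.** Let $Z\succeq0$ and $0<t_0<\dots<t_J$. Suppose that $t_0\|Uz\|\le\|Vz\|\le t_J\|Uz\|$ on the range of $Z$. Then $Z=Z_1+\dots+Z_J$ with $Z_j\succeq0$, where
$$t_{j-1}\|Uz\|\le\|Vz\|\le t_j\|Uz\|\quad\text{on the range of }Z_j,$$
and
$$\sum_{j=1}^J\|UZ_jV^T\|^2\le\|UZV^T\|^2 .$$

**Proof.** We use induction on $J$, the case $J=1$ being trivial. Factor $Z=\Xi\Xi^T$, and put $P'=\Xi^TP\Xi$ and $Q'=\Xi^TQ\Xi$. Then $\|UZV^T\|^2=\langle P',Q'\rangle$.

After multiplying $\Xi$ on the right by an orthogonal matrix, we may assume that $Q'-t_1^2P'$ is diagonal with its nonpositive entries first. Partition $\Xi=(\Xi_1\ \ \Xi_2)$ accordingly; either part may be empty. Let $Z_1=\Xi_1\Xi_1^T$ and $Z'=\Xi_2\Xi_2^T$. We have $\|Vz\|\le t_1\|Uz\|$ on the range of $Z_1$, and $\|Vz\|\ge t_1\|Uz\|$ on the range of $Z'$. Both ranges lie in the range of $Z$, so the original bounds also hold on them.

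The off-diagonal blocks satisfy $Q'_{12}=t_1^2P'_{12}$. Hence
$$\begin{aligned}
\langle P',Q'\rangle&=\langle P'_{11},Q'_{11}\rangle+\langle P'_{22},Q'_{22}\rangle+2t_1^2\|P'_{12}\|^2\\
&\ge\|UZ_1V^T\|^2+\|UZ'V^T\|^2 .
\end{aligned}$$
Apply the induction hypothesis to $Z'$ and $t_1,\dots,t_J$. □

**Lemma 7.** Suppose that (GP) is strictly feasible and $\chi$-regular. Then $\Lambda$ has norm at most 1, and every $N$ with $\|N\|\le2v$ satisfies
$$\mathrm{dist}(N)^2\le7J\,\|(F-\Lambda N)_+\|^2 .$$

**Proof.** If $Z$ is symmetric and $M',M''\succeq0$, then $\mathrm{tr}(M'ZM''Z)\ge0$. Expanding $M_j$ therefore gives
$$\|S_j^{-1}ZS_j^{-1}\|^2=\tfrac J2\,\mathrm{tr}(M_jZM_jZ)\ge J\,\mathrm{tr}(PZQZ)=J\,\|\mathcal T^*(Z)\|^2 .$$
The adjoint of the $j$-th component of $\Lambda$ is $Z\mapsto\mathcal T^*(S_jZS_j)$, so its norm is at most $J^{-1/2}$. It follows that $\Lambda$ has norm at most 1.

Let $N'$ be the feasible point nearest to $N$. Projection on a convex set is nonexpansive, and the projection of $0$ has norm $v$. Thus $\|N'\|\le v+\|N\|\le3v$. By strict feasibility, there is a multiplier $Z\succeq0$ with
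$$N'-N=\mathcal T^*(Z),\qquad(\mathcal T(N')-E)Z=0 .$$
Consequently,

(g) $\quad\mathrm{dist}(N)^2=\|\mathcal T^*(Z)\|^2=\langle E-\mathcal T(N),Z\rangle .$

The inequalities in (e) hold on the range of $Z$, and $\chi\le2^J$. We may therefore apply Lemma 6 with $t_j=2^j\tau$. Factor each piece as $Z_j=\Xi_j\Xi_j^T$, and put
$$P_j=s_j\,\Xi_j^TP\Xi_j,\qquad Q_j=s_j^{-1}\,\Xi_j^TQ\Xi_j .$$
Then $\langle P_j,Q_j\rangle=\|\mathcal T^*(Z_j)\|^2$. Since $t_{j-1}^2=s_j^2/2$ and $t_j^2=2s_j^2$, we have $P_j\preceq2Q_j$ and $Q_j\preceq2P_j$. By Lemma 2,
$$\|P_j+Q_j\|^2\le6\langle P_j,Q_j\rangle .$$

On the range of $Z_j$, (e) also gives
$$\nu\|z\|^2\le\|Uz\|\,\|Vz\|\le\tfrac12z^T(s_jP+s_j^{-1}Q)z .$$
Hence $\Xi_j^TM_j\Xi_j\preceq\frac32(P_j+Q_j)$. Using Lemma 2 again,
$$\|S_j^{-1}Z_jS_j^{-1}\|^2=\tfrac J2\|\Xi_j^TM_j\Xi_j\|^2\le\tfrac J2\cdot\tfrac94\cdot6\,\langle P_j,Q_j\rangle\le7J\,\|\mathcal T^*(Z_j)\|^2 .$$
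By Lemma 6 and (g), the sum of these quantities over $j$ is at most $7J\,\mathrm{dist}(N)^2$. Finally, (g), Lemma 1 and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\mathrm{dist}(N)^2&=\sum_j\big\langle S_j(E-\mathcal T(N))S_j,\ S_j^{-1}Z_jS_j^{-1}\big\rangle\\
&\le\|(F-\Lambda N)_+\|\,\sqrt{7J}\ \mathrm{dist}(N).\qquad\square
\end{aligned}$$

**Theorem 3.** Suppose that (GP) is strictly feasible and $\chi$-regular, and let $J=1+\lfloor\log_2\chi\rfloor$. Then Algorithm 3 returns an $\eta$-optimal solution after
$$O\big(J^{3/2}(\eta^{-1/2}+J)\big)$$
spectral decompositions. The implied constant is absolute.

**Proof.** Put $v_i=\mathrm{dist}(N_i)$ and $\delta_i=\|N_{i+1}-N_i\|$. By Lemma 5, the run of Step 2 with index $i$ gives

(h) $\quad\delta_i^2+\beta_k\|(F-\Lambda N_{i+1})_+\|^2\le v_i^2 .$

Here $\beta_k\ge63J/\eta$ if $i=0$, and $\beta_k\ge28J$ otherwise.

First, $\|N_1\|=\delta_0\le v$. So Lemma 7 applies to $N_1$, and
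$$\delta_0^2+9v_1^2/\eta\le v^2 .$$
In particular, $v_1\le v/3$.

Now let $1\le i\le J$, and suppose that $v_l\le2^{1-l}v_1$ for $1\le l\le i$. Since $\delta_l\le v_l$,
$$\|N_{i+1}\|\le\delta_0+2v_1\le2v .$$
Lemma 7 and (h) then give $4v_{i+1}^2\le v_i^2$. By induction,
$$\|N_{J+1}\|\le\delta_0+2v_1\le2v,\qquad v_{J+1}\le2^{-J}v_1 .$$

Step 4 produces a feasible point $N$ and moves by at most $\chi2^{-J}v_1\le v_1$. Therefore
$$\|N\|^2\le(\delta_0+3v_1)^2\le(1+\eta)\big(\delta_0^2+9v_1^2/\eta\big)\le(1+\eta)v^2 .$$

There are $\lceil16\sqrt{J/\eta}\,\rceil+J\lceil11\sqrt J\,\rceil$ basic iterations. Each takes $J$ spectral decompositions of order $d$ and $O(J)$ matrix products. Forming the $S_j$ and performing Step 4 take $J+1$ more decompositions. □

**Corollary 1** (arbitrary $U$, $V$ and $E$). Suppose that we are given $\bar N$ and $\gamma>0$ with $\mathcal T(\bar N)\succeq E+\gamma I$. Let
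$$\rho=\max\{1,\ \|U\|_2\|V\|_2\|\bar N\|/\gamma\}.$$
Then (GP) is $16\rho^2$-regular, and Theorem 3 holds with $J\le5+2\log_2\rho$.

**Proof.** Note that $v\le\|\bar N\|$. Let $N$ and $z$ be as in (e), with $\|z\|=1$. Then
$$\gamma\le z^T\mathcal T(\bar N-N)z=(Uz)^T(\bar N-N)Vz\le4\|\bar N\|\,\|Uz\|\,\|Vz\| .$$
Thus the numbers $\|Uz\|/\|U\|_2$ and $\|Vz\|/\|V\|_2$ are at most 1 and have product at least $1/(4\rho)$. Their ratio lies between $1/(4\rho)$ and $4\rho$. This proves (e) with
$$\tau=\frac{\|V\|_2}{4\rho\|U\|_2},\qquad\nu=\frac{\|U\|_2\|V\|_2}{4\rho}.$$

For (f), let $\|N\|\le2v$ and $w=\max\{0,\lambda_{\max}(E-\mathcal T(N))\}$. Comparison with the nearest feasible point shows that $w\le\|U\|_2\|V\|_2\,\mathrm{dist}(N)$. The point
$$N+\frac w{w+\gamma}(\bar N-N)$$
is feasible. Its distance from $N$ is at most $3\|\bar N\|w/\gamma\le3\rho\,\mathrm{dist}(N)$. □

For two estimation problems, the bound depends neither on a given feasible point nor on the outputs. The first is the non-symmetric semidefinite Procrustes problem [2, 7]; after a change of sign, it is the fitting of a dissipative matrix. The second is used to fit stable linear dynamical systems, where Siddiqi, Boots and Gordon [15] treat it by cuts similar to Hu's.

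**Corollary 2** (dissipative and contractive fits). Let $A$ be $n\times L$ of rank $n$, let $B$ be $p\times L$, and let $\Omega$ be a nonsingular matrix of order $p$. Consider minimizing $\|\Omega(XA-B)\|^2$ over $X\in R^{p\times n}$ under one of the following constraints:

(1) $p=n$ and $\frac12(X+X^T)\succeq\varepsilon I$;

(2) $\|X\|_2\le1$.

Let $\chi$ be the product of the condition numbers of $A$ and $\Omega$, and let $J=1+\lfloor\log_2\chi\rfloor$. A feasible $X$ whose objective value is within a factor $1+\eta$ of the minimum can be found with $O(J^{3/2}(\eta^{-1/2}+J))$ spectral decompositions. The same relative bound holds for the excess over the unconstrained minimum.

**Proof.** Let $\hat X=BA^TG^{-1}$ and $X=\hat X+\Omega^{-1}NG^{-1/2}$. The objective is its unconstrained minimum plus $\|N\|^2$. Constraint (1) is that of (GP) with
$$U=\Omega^{-T},\qquad V=G^{-1/2},\qquad E=\varepsilon I-\tfrac12(\hat X+\hat X^T).$$
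Constraint (2) is that of (GP) with
$$U=(\Omega^{-T}\ \ 0),\qquad V=(0\ \ G^{-1/2}),\qquad E=-\tfrac12\begin{pmatrix}I&\hat X\\ \hat X^T&I\end{pmatrix}.$$
Both programs are strictly feasible.

Let $z$ be as in (e). In case (1), put $x=y=z$. In case (2), write $z=(x,y)$; then $x=-Xy$ and $y=-X^Tx$, and $\|X\|_2\le1$ forces $\|x\|=\|y\|$. In both cases,
$$Uz=\Omega^{-T}x,\qquad Vz=G^{-1/2}y,\qquad\|x\|^2=\|y\|^2\ge\tfrac12\|z\|^2 .$$
So (e) holds with $\tau=1/(\|\Omega^{-1}\|_2\|A\|_2)$ and $\nu=1/(2\|\Omega\|_2\|A\|_2)$.

For (f), project $X$ on the constraint set in the unweighted Frobenius norm. In case (1), raise to $\varepsilon$ the eigenvalues of the symmetric part that lie below $\varepsilon$. In case (2), lower to 1 the singular values that exceed 1. The linear map $\Delta\mapsto\Omega\Delta G^{1/2}$ has condition number $\chi$, so this projection moves $N$ by at most $\chi\,\mathrm{dist}(N)$. Theorem 3 now applies. □
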